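\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EB}{\mathrm{EB}}
\newcommand{\TP}{\mathrm{TH}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Memory Cost of Delay Optimal Opportunistic Access under Tight Collision Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The memory needed for nearly delay optimal access of independent, identical continuous time Markov channels is determined in the regime of tight collision constraints. In this regime the optimal effective bandwidth equals the throughput $\tau$ that the constraints permit. For randomized policies that read neither the queue nor the slot index, the least number of states that gives effective bandwidth $\tau-\eps$ is shown to be $\Theta(k\log(e+1/(\eps k^2)))$, where $k$ is the least positive integer such that $k\tau$ is within $\eps k^2$ of an integer. For fixed channels and QoS exponent, the constants are uniform over compact ranges of $\tau$ inside the regime. The cost therefore depends on the arithmetic of $\tau$. It is $\Theta(\log(1/\eps))$ for rational $\tau$, $\eps^{-1/3+o(1)}$ for almost every $\tau$, and $\Theta(\eps^{-1/2})$ in the worst case. If the policy may read the slot index, the cost is $\Theta(\log(1/\eps))$ for every $\tau$ in the regime.
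\\[0.2em]
{\em Index terms}---Opportunistic access, effective bandwidth, finite memory, risk sensitive control, Diophantine approximation.
\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} ask in this paper how much a secondary user must remember in order to use $N$ primary channels with nearly optimal queueing delay. The user senses one channel in each slot, may transmit if that channel is idle, and must keep its rate of collisions with each primary user below a given limit.

When the limit is tight and the objective is throughput, almost nothing has to be remembered. It is enough to sense periodically and to transmit with a fixed probability \cite{LZGT}. Delay is a different matter, because such a policy serves the queue irregularly. The usual measure of this effect is the effective bandwidth, the largest arrival rate that can be sustained with a prescribed decay rate of the buffer overflow probability \cite{GW,WN}.

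Chen, Tong and Zhao \cite{CTZ} showed that under tight constraints the irregularity can be removed at no cost in rate. Their policy, myopic sensing with adaptive transmission (MS-AT), tracks the debt between a target of $\tau$ packets per slot and the packets actually delivered, and it transmits only while the debt is positive. Its effective bandwidth equals the optimal throughput $\tau$. Their simulations show that memoryless transmission falls short of $\tau$.

These two policies sit at opposite extremes. One stores nothing about past transmissions, and the other stores an unbounded real number. What is possible in between, with $M$ states? A first guess is that the debt has an exponential tail, so that truncating it at $\log(1/\eps)$ loses only $\eps$. A second guess is that the debt must also be quantized, and that rounding noise forces a step of $\sqrt\eps$ and hence $\eps^{-1/2}$ states. For almost every tight collision constraint, both guesses are wrong.

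\subsection{Summary of Results and Contribution}

We use the model of \cite{CTZ}, in which the policy does not observe the queue. We assume throughout that the constraint is tight, meaning that $\tau$ is below the best unconstrained effective bandwidth. Let $M(\eps)$ be the least number of states of a time invariant, possibly randomized policy that meets the constraint and has effective bandwidth at least $\tau-\eps$.

First, we determine $M(\eps)$ up to a constant factor, and hence the number of memory bits up to an additive constant (Theorem~\ref{thm:main}). Write $\|x\|$ for the distance from $x$ to the nearest integer, and let
\begin{equation}\label{eq:k}
k(\eps)=\min\{k\in\{1,2,\ldots\}:\ \|k\tau\|\le\eps k^2\}.
\end{equation}
Then $M(\eps)$ is of order $k\log(e+1/(\eps k^2))$ with $k=k(\eps)$. The upper bound is attained by a policy that we call quantized adaptive transmission (QAT). The lower bound holds for arbitrary sensing, transmission and memory update rules.

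Second, we explain the two factors. A policy that may read the slot index needs $\Theta(\log(1/\eps))$ states (Theorem~\ref{thm:clock}). This is the cost of counting how far the user has fallen behind. In particular, no policy with finitely many states is exactly optimal. The factor $k(\eps)$ is the cost of a clock that ticks at rate $\tau$ with variance $\eps$ per slot. Theorem~\ref{thm:main} says that the two costs multiply, except that the clock need not be kept exactly during events of probability below $\eps k^2$.

Third, we work out the dependence on the collision constraint (Corollary~\ref{cor:arith}). The memory is logarithmic in $1/\eps$ exactly when $\tau$ is rational, and it is $\eps^{-1/3+o(1)}$ for almost every $\tau$. For badly approximable $\tau$, such as a quadratic irrational, the best policy with $M$ states loses $\Theta((M^{-1}\log M)^3)$.

The main work is in the lower bound. We show that every nearly optimal policy keeps an approximate debt, whether or not it was designed to. At the times of successful transmissions, this debt must be almost uniformly distributed modulo $\tau$, to a resolution of order $1/k$. A run of unsuccessful slots leaves the debt almost unchanged modulo $\tau$ while passing through new states. So there are of order $k$ residues, and each needs a logarithmic number of states of its own.

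\subsection{Related Work}

The closest work is \cite{CTZ}, from which we take the model, the target $\tau$ and the idea of transmitting according to a debt. Debt based scheduling appears earlier in \cite{HBK}. The throughput of myopic sensing is treated in \cite{ZKL,ALJZK} and its effective bandwidth in \cite{LCT}. We know of no earlier bound on the memory needed to approach the optimal effective bandwidth. Our proofs do not rely on the optimality results of these papers.

We count memory as Hellman and Cover \cite{HC} did for hypothesis testing, where access to the time index is also known to change the answer \cite{Cover}. The effect of memory on the capacity region of a scheduler is studied in \cite{XZ}, and finite memory control of partially observed processes in \cite{KES}. Long run risk sensitive control, including constrained problems, is surveyed in \cite{BB}.

A second line of work asks how regular the output of a finite Markov chain can be. Aldous and Shepp \cite{AS} found the least variable absorption time in continuous time, and Telek \cite{Telek} did so in discrete time. The question recurs for ticking clocks \cite{BVW,OMBBV}. These bounds concern a single waiting time, or a clock that resets at each tick. The small long run variance needed here requires correlated waiting times, and this is how the arithmetic of the rate enters.

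Three of our tools are borrowed. Randomized rounding on a grid that becomes coarser at large values is the idea of Morris's counter \cite{Morris}. The Perron eigenvector is the standard value function of risk sensitive control \cite{HM}. The averaging along a rotation in Lemma~\ref{lem:test} is the device behind the Denjoy--Koksma inequality \cite{Herman}.

\section{Network Model}\label{sec:model}

There are $N$ independent primary channels. Each is a stationary two-state Markov process that leaves the idle state at rate $\lambda>0$ and the busy state at rate $\mu>0$. A channel is thus idle with probability $v=\mu/(\lambda+\mu)$.

The secondary user works in slots of length $T$. At the start of a slot it senses one channel without error, and it may transmit if the channel is idle. The transmission succeeds if the channel stays idle for the whole slot, which has probability $p=e^{-\lambda T}$. Otherwise it is a collision. The user learns the outcome. Let $R_t$ be the indicator of a success in slot $t$, and put $S_n=R_1+\cdots+R_n$ and $\rho=1-p$.

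\subsection{Effective Bandwidth}

Fix a QoS exponent $\theta>0$, the required decay rate of the overflow probability in the buffer size. (The parameter called $\theta$ in \cite{CTZ} is the negative of ours.) The effective bandwidth and the throughput of a policy $\pi$ are
\begin{align*}
\EB(\pi)&=\liminf_{n\to\infty}\,-\frac{1}{n\theta}\log\E_\pi e^{-\theta S_n},\\
\TP(\pi)&=\limsup_{n\to\infty}\frac1n\E_\pi S_n .
\end{align*}
See \cite{GW,CTZ} for the queueing interpretation. By Jensen's inequality, $\EB(\pi)\le\liminf_n\E_\pi S_n/n\le\TP(\pi)$.

Let $a_\infty$ be the supremum of $\EB(\pi)$ over all history dependent policies, with no collision constraint. Then $a_\infty\le p<1$. Also $a_\infty>0$, because a user that transmits on channel 1 whenever it can has a success in each pair of slots with conditional probability bounded away from zero.

\subsection{Collision Constraints}

Let $Z_{i,n}$ be the number of collisions on channel $i$ in the first $n$ slots. A policy is \emph{admissible} for the collision parameter $\gamma$ if
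\[
\limsup_{n\to\infty}\frac1n\E Z_{i,n}\le\gamma(1-vp),\qquad i=1,\ldots,N.
\]
Each transmission succeeds with conditional probability $p$, so $\E S_n=(p/\rho)\sum_i\E Z_{i,n}$. Every admissible policy therefore satisfies
\begin{equation}\label{eq:tau}
\EB(\pi)\le\TP(\pi)\le\tau:=\frac{N\gamma p(1-vp)}{1-p}.
\end{equation}
Conversely, a policy with $\TP(\pi)\le\tau$ is admissible if $\E Z_{i,n}$ does not depend on $i$.

Since $\tau$ is proportional to $\gamma$, we use $\tau$ as the parameter. The constraint is \emph{tight} if $0<\tau<a_\infty$. This includes every positive $\tau$ below the effective bandwidth of unconstrained myopic sensing.

\subsection{Opportunistic Access Policy}

A policy with $M$ states has a memory variable with at most $M$ values, initially independent of the channels. In each slot it chooses a channel on the basis of the memory. It decides whether to transmit on the basis of the memory, the channel and the sensing result. It then updates the memory using the old value and everything done and observed in the slot. All three rules may be randomized, with arbitrary real probabilities.

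The policy is \emph{autonomous} if the rules are the same in every slot, and \emph{clocked} if they may depend on $t$. In neither case does it see the queue. We write $M(\eps)$ and $M_{\rm clk}(\eps)$ for the least number of states of an admissible autonomous, respectively clocked, policy with $\EB\ge\tau-\eps$.

Let $X_t$ consist of the memory and the $N$ channel states at the start of slot $t$. It takes at most $2^NM$ values. Given the past, the law of $(R_t,X_{t+1})$ depends only on $X_t$ (and on $t$ for a clocked policy), and
\begin{equation}\label{eq:fail}
\Pr(R_t=0\mid X_t)\ge\rho .
\end{equation}

From now on we fix a closed interval $I\subset(0,a_\infty)$ of positive length, and take $\tau\in I$ and $0<\eps\le1/2$. A \emph{constant} is a positive number that depends only on $N,\lambda,\mu,T,\theta$ and $I$. The constants $c$ and $C$ may change from line to line. Logarithms are natural.

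\section{Memory Optimality of QAT}\label{sec:main}

\subsection{Quantized Adaptive Transmission Policy}

The policy works in frames. We first need a rule that repays debt reliably within one frame.

\begin{lemma}\label{lem:frame}
There are an integer constant $L$ and a deterministic access rule $\sigma$ for $L$ slots such that, for every $\tau\in I$ and every initial vector of channel states,
\[
\E_\sigma e^{\theta(L\tau+1-S_L)}\le1/2 .
\]
\end{lemma}

\begin{proof}
Let $\tau^*=\max I$, and take a policy with $\EB>\tau^*$. Under this policy $\E e^{\theta(L\tau^*+1-S_L)}\to0$ as $L\to\infty$. Choose $L$ so that the expectation is at most $\frac12\min\{v,1-v\}^N$. Over $L$ slots the policy is a mixture of deterministic rules, and one of them satisfies the same bound. Each initial vector has probability at least $\min\{v,1-v\}^N$, which gives the claim.
\end{proof}

QAT has two parameters, $\eps$ and a positive integer $k$. Let $b=\lceil\theta^{-1}\log(1/\eps)\rceil$. For each integer $i$ with $-L\le i<b$, divide $[i,i+1]$ into
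\[
k_i=\min\{k,\lceil\eps^{-1/2}e^{-\theta i/2}\rceil\}
\]
equal parts. Let $G\subset[-L,b]$ be the set of all endpoints. The policy stores a debt $D_n\in G$, with $D_0=0$. In the $n$th frame of $L$ slots it proceeds as follows.
\begin{enumerate}
\item If $D_{n-1}>0$, it relabels the channels by a fresh uniform cyclic shift and runs $\sigma$. Otherwise it does not transmit.
\item With $W_n$ the number of successes in the frame, it forms $V_n=D_{n-1}+L\tau-W_n$. In both cases $V_n\ge-L$.
\item If $V_n\ge b$, it sets $D_n=b$. Otherwise it rounds $V_n$ at random to one of its two neighbors in $G$, in such a way that $D_n$ has mean $V_n$.
\end{enumerate}
Steps 2 and 3 are part of the memory update in the last slot of the frame, so $V_n$ is never stored.

\begin{theorem}\label{thm:main}
There are constants $c$ and $C$ such that, for all $\tau\in I$ and $0<\eps\le1/2$, with $k=k(\eps)$ as in \eqref{eq:k},
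\[
c\,k\log\Big(e+\frac1{\eps k^2}\Big)\le M(\eps)\le C\,k\log\Big(e+\frac1{\eps k^2}\Big).
\]
The upper bound is attained by a QAT policy.
\end{theorem}

The next two subsections contain the lemmas for the upper and the lower bound. The proof of the theorem follows them.

\subsection{Performance of QAT}

\begin{lemma}\label{lem:size}
QAT with parameters $(\eps,k)$ is an autonomous policy with at most $Ck\log(e+1/(\eps k^2))$ states.
\end{lemma}

\begin{proof}
The policy stores the debt, the shift, and the list of outcomes so far in the current frame. A slot has at most four outcomes, so $N4^L|G|$ states suffice, and $|G|=1+\sum_ik_i$.

An index with $\eps^{-1/2}e^{-\theta i/2}\ge k$ satisfies $-L\le i\le\theta^{-1}\log(1/(\eps k^2))$, and it contributes $k$. By a geometric sum, the other indices together contribute at most $k/(1-e^{-\theta/2})+L+b$. Finally, $b$ is covered by the bound because $\log(1/\eps)=\log(1/(\eps k^2))+2\log k$.
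\end{proof}

\begin{lemma}\label{lem:round}
There is a constant $A$ such that, if $\|k\tau\|\le\eps k^2$, then conditionally on everything before step 3 of frame $n$,
\[
\E e^{\theta(V_n-D_n)}\le1+A\eps+A\eps e^{\theta D_{n-1}} .
\]
\end{lemma}

\begin{proof}
Write $D=D_{n-1}$, and note that $V_n\le D+L$. If $V_n\ge b$, then $V_n-D_n\le L$ and $\eps e^{\theta(D+L)}\ge1$. The left side is then at most $e^{2\theta L}\eps e^{\theta D}$.

Otherwise $V_n\in[i,i+1)$ for some $i<b$, and $V_n-D_n$ has mean zero and modulus at most one. The left side is at most $1+\theta^2e^\theta s^2$, where the variance $s^2$ is the product of the distances from $V_n$ to its two neighbors. Call an index $i'$ \emph{coarse} if $k_{i'}<k$. For such an index,
\[
k^{-2}\le k_{i'}^{-2}\le\eps e^{\theta i'}.
\]
There are three cases.
\begin{enumerate}
\item The index $i$ is coarse. Then $s^2\le k_i^{-2}\le\eps e^{\theta(D+L)}$.
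\item We have $k_i=k$ and $kD\notin\mathbb Z$. Then $D$ lies in an interval with a coarse index $i'\le D$, so $s^2\le k^{-2}\le\eps e^{\theta D}$.
\item We have $k_i=k$ and $kD\in\mathbb Z$. Then $kV_n\equiv kL\tau$ modulo 1, so $s^2\le\|kL\tau\|/k^2\le L\eps$.
\end{enumerate}
Each case gives the stated bound.
\end{proof}

\begin{lemma}\label{lem:perf}
There is an integer constant $J$ such that, if $\|k\tau\|\le\eps k^2$, then QAT with parameters $(\eps,k)$ is admissible and has $\EB\ge\tau-J\eps$.
\end{lemma}

\begin{proof}
We have $W_n=L\tau+D_{n-1}-D_n-(V_n-D_n)$ and $\E(V_n-D_n)\ge0$. Summing gives $\E S_{nL}\le nL\tau+L$, so $\TP\le\tau$. The law of the whole system is invariant under cyclic shifts of the channels. Hence $\E Z_{i,n}$ does not depend on $i$, and the policy is admissible.

For the effective bandwidth, put $U_n=e^{\theta(nL\tau-S_{nL})}$ and
\[
\Phi_n=U_n\,(e^{-\theta D_n}+2A\eps).
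\]
With $D=D_{n-1}$,
\[
\Phi_n/U_{n-1}=e^{-\theta D}e^{\theta(V_n-D_n)}+2A\eps\,e^{\theta(L\tau-W_n)} .
\]
Condition on the history of the policy and the channels up to the start of frame $n$. By Lemma~\ref{lem:round}, the first term has mean at most $(1+A\eps)e^{-\theta D}+A\eps$. If $D>0$, the second term has mean at most $A\eps$, by Lemma~\ref{lem:frame}. If $D\le0$, it is at most $2A\eps e^{\theta L}e^{-\theta D}$.

In both cases the conditional mean of $\Phi_n$ is at most $(1+A'\eps)\Phi_{n-1}$, where $A'=A(1+2e^{\theta L})$. Therefore
\[
2A\eps\,\E U_n\le\E\Phi_n\le(1+2A\eps)\,e^{A'\eps n}.
\]
Since $S_t$ changes by at most $L$ within a frame, $\EB\ge\tau-A'\eps/(\theta L)$.
\end{proof}

\subsection{Structural Properties of Finite Memory Policies}

In this subsection $\eps\le\tau/2$ and $k=k(\eps)$. We fix an arbitrary admissible autonomous policy with $M$ states and $\EB\ge\tau-\eps$. The first lemma finds a function $h$ of the state that behaves like a debt. Let $\omega(u)=\min\{u^2,|u|\}$.

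\begin{lemma}\label{lem:debt}
The chain $(X_t)$ has a closed irreducible class $\mathcal K$ and a function $h:\mathcal K\to\mathbb R$ with the following property. Start the chain from its stationary law on $\mathcal K$, and define $\zeta_t$ by
\begin{equation}\label{eq:debt}
h(X_{t+1})=h(X_t)+\tau-R_t+\zeta_t .
\end{equation}
Then $r:=\E R_1\ge\tau/2$, and
\begin{equation}\label{eq:small}
\E\big|\E[\zeta_1|X_1]\big|\le2\eps,\quad \E\omega(\zeta_1)\le C\eps,\quad \E|\zeta_1|\le C\sqrt\eps .
\end{equation}
\end{lemma}

\begin{proof}
The throughput is an average of the stationary success rates of the closed classes that are reached with positive probability. By \eqref{eq:tau}, one such class $\mathcal K$ has rate $r\le\tau$. The matrix
\[
\E[e^{-\theta R_1}\mathbf 1\{X_2=y\}\mid X_1=x],\qquad x,y\in\mathcal K,
\]
is nonnegative and irreducible. Write its Perron root as $e^{-\theta a}$ and a positive right eigenvector as $e^{-\theta h}$.

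From the original initial law, $\mathcal K$ is reached at some finite time with positive probability. Hence $e^{\theta an}\E e^{-\theta S_n}$ is bounded away from zero as $n\to\infty$, and $a\ge\EB\ge\tau-\eps$.

Now pass to the stationary chain on $\mathcal K$, and put $\xi=R_1-a+h(X_2)-h(X_1)$. The eigenvector equation says that $\E[e^{-\theta\xi}|X_1]=1$. The function
\[
\varphi(u)=(e^{-\theta u}-1+\theta u)/\theta
\]
satisfies $\varphi\ge c\,\omega$, and
\[
\E[\xi|X_1]=\E[\varphi(\xi)|X_1]\ge0 .
\]
By stationarity $\E\xi=r-a$. So $\tau-\eps\le a\le r\le\tau$, and $\E\varphi(\xi)=\E\xi\le\eps$.

We have $\zeta_1=\xi-(\tau-a)$ with $0\le\tau-a\le\eps$. This gives the first bound in \eqref{eq:small}. The second follows from $\omega(u+u')\le4\omega(u)+4\omega(u')$, and the third from $\E|\zeta_1|\le(\E\omega(\zeta_1))^{1/2}+\E\omega(\zeta_1)$.
\end{proof}

The next lemma is the only place where the minimality of $k(\eps)$ is used. It holds for every $\eps>0$.

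\begin{lemma}\label{lem:dir}
If $k=k(\eps)\ge2$, there are coprime integers $j$ and $q$ with $1\le j<k$ and
\[
\eps jk/2<|j\tau-q|\le1/k .
\]
In particular, $\eps k^2<2$.
\end{lemma}

\begin{proof}
Dirichlet's theorem \cite{Schmidt} gives integers $1\le j<k$ and $q$ with $|j\tau-q|\le1/k$. We may divide them by their greatest common divisor. Let $l$ be the largest multiple of $j$ below $k$. Then $l\ge k/2$, since $l\ge j$ and $l+j\ge k$. By the minimality of $k$,
\[
\eps l^2<\|l\tau\|\le(l/j)\,|j\tau-q| .\qedhere
\]
\end{proof}

For a function $\psi$ of period 1, write $\bar\psi=\int_0^1\psi$.

\begin{lemma}\label{lem:test}
Let $\alpha$ be real, let $m$ and $q\ge1$ be coprime integers, and suppose $\delta=|q\alpha-m|>0$. Let $\psi$ be 1-Lipschitz with period 1. Then there is a $C^1$ function $f$ of period 1 such that $f'$ is $(2q/\delta)$-Lipschitz and $g(y)=f(y+\alpha)-f(y)$ satisfies
\[
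|g-(\psi-\bar\psi)|\le4\delta,\qquad|g'|\le3 .
\]
\end{lemma}

\begin{proof}
Let $\psi_1(y)=\delta^{-1}\int_0^\delta\psi(y+u)\,du$. Then $|\psi_1-\psi|\le\delta$ and $|\psi_1'|\le1$, and $\psi_1'$ is $(2/\delta)$-Lipschitz. Put
\[
\psi_2(y)=\frac1q\sum_{i=0}^{q-1}\psi_1(y+i\alpha),\quad
\psi_3(y)=\frac1q\sum_{i=0}^{q-1}\psi\Big(y+\frac{im}q\Big).
\]
Since $|i\alpha-im/q|\le\delta$, we have $|\psi_2-\psi_3|\le2\delta$. The function $\psi_3$ is 1-Lipschitz with mean $\bar\psi$. It has period $1/q$ because $m$ and $q$ are coprime.

Let $\beta=\alpha-m/q$, so that $|\beta|=\delta/q$, and define
\begin{align*}
f_1(y)&=-\frac1q\sum_{i=0}^{q-1}\sum_{l=0}^{i-1}\psi_1(y+l\alpha),\\
f_2(y)&=\frac1\beta\int_0^y(\psi_3(u)-\bar\psi)\,du .
\end{align*}
Both $f_1'$ and $f_2'$ are $(q/\delta)$-Lipschitz, and $f_2$ has period $1/q$. For $f=f_1+f_2$, the inner sums telescope and we get
\[
g(y)=\psi_1(y)-\psi_2(y)+\frac1\beta\int_y^{y+\beta}\psi_3(u)\,du-\bar\psi .
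\]
Each of the first three terms is 1-Lipschitz, and the third is within $\delta$ of $\psi_3(y)$. Both bounds follow.
\end{proof}

We return to the stationary chain of Lemma~\ref{lem:debt}. Put $Y_t=h(X_t)/\tau$, $z_t=\zeta_t/\tau$ and $\alpha=-1/\tau$. Then \eqref{eq:debt} reads
\begin{equation}\label{eq:rot}
Y_{t+1}=Y_t+1+\alpha R_t+z_t .
\end{equation}
Up to the noise $z_t$, a success rotates $Y_t$ modulo 1 by $\alpha$, and any other slot leaves it in place.

\begin{lemma}\label{lem:equi}
There is a constant $C_1$ such that every 1-Lipschitz function $\psi$ of period 1 satisfies
\[
\big|\E[\psi(Y_1)\mid R_1=1]-\bar\psi\big|\le C_1/k .
\]
\end{lemma}

\begin{proof}
The left side is at most $1/2$, so we may assume $k>2/\tau$. Take $j$ and $q$ from Lemma~\ref{lem:dir}. Since $1/k<\tau<1$, we have $1\le q\le j$. The number $\delta=|q\alpha+j|=|j\tau-q|/\tau$ satisfies
\[
\eps qk/2<\delta\le1/(\tau k).
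\]
Apply Lemma~\ref{lem:test} with $m=-j$. Then $f'$ is $\Lambda$-Lipschitz with $\Lambda=4/(\eps k)$. As $f'$ vanishes somewhere in each period, $|f'|\le\Lambda/2$. Hence, for all $y$ and $z$,
\[
|f(y+z)-f(y)-f'(y)z|\le\Lambda\,\omega(z).
\]

Use this with $y=Y_1+\alpha R_1$ and $z=z_1$. By \eqref{eq:rot}, $f(y+z)=f(Y_2)$. Because $R_1\in\{0,1\}$,
\[
f(y)=f(Y_1)+R_1g(Y_1),\quad f'(y)=f'(Y_1)+R_1g'(Y_1).
\]
Stationarity gives $\E f(Y_2)=\E f(Y_1)$. Together with \eqref{eq:small}, this yields
\begin{align*}
|\E R_1g(Y_1)|&\le\Lambda\,\E\big|\E[z_1|X_1]\big|+3\,\E|z_1|+\Lambda\,\E\omega(z_1)\\
&\le C(\Lambda\eps+\sqrt\eps)\le C/k,
\end{align*}
where the last step uses $\eps k^2<2$. Now divide by $r\ge\tau/2$ and use $|g-(\psi-\bar\psi)|\le4/(\tau k)$.
\end{proof}

\begin{lemma}\label{lem:count}
We have $|\mathcal K|\ge c\,k\log(e+1/(\eps k^2))$.
\end{lemma}

\begin{proof}
We follow a run of unsuccessful slots. Let $(\tilde X_t)$ be the Markov chain on $\mathcal K$ with initial law $\Pr(X_1\in\cdot\mid R_1=1)$ and kernel $\Pr(X_2\in\cdot\mid X_1=x,R_1=0)$. Put $\tilde Y_t=h(\tilde X_t)/\tau$ and $\tilde z_t=\tilde Y_{t+1}-\tilde Y_t-1$.

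By \eqref{eq:fail}, the kernel is at most $\rho^{-1}\Pr(X_2\in\cdot\,,R_1=0\mid X_1=x)$. By induction, the law of $\tilde X_t$ is at most $r^{-1}\rho^{1-t}$ times the stationary law. So \eqref{eq:rot} gives $\E|\tilde z_t|\le r^{-1}\rho^{-t}\E|z_1|$. There is thus a constant $C_2$ with
\[
\E\sum_{t=1}^d|\tilde z_t|\le C_2\sqrt\eps\,\rho^{-d}\qquad\text{for all }d\ge1 .
\]
Let $d$ be the largest positive integer for which the right side is at most $1/(4k)$, and let $d=0$ if there is none. Then
\begin{align}
d+1&\ge\max\Big\{1,\frac{\log(1/(4C_2k\sqrt\eps))}{\log(1/\rho)}\Big\}\nonumber\\
&\ge c\log(e+1/(\eps k^2)).\label{eq:d}
\end{align}

With probability at least $1/2$ we have $\sum_{t\le d}|\tilde z_t|\le1/(2k)$. On this event $\tilde Y_t$ increases strictly, so the states $\tilde X_1,\ldots,\tilde X_{d+1}$ are distinct. Moreover $\|\tilde Y_t-\tilde Y_1\|\le1/(2k)$ for $t\le d+1$.

Let $\mathcal E$ be the set of $y\in\mathbb R/\mathbb Z$ for which at least $d+1$ states $x\in\mathcal K$ satisfy $\|h(x)/\tau-y\|\le1/(2k)$. We have shown that
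\[
\Pr(Y_1\bmod1\in\mathcal E\mid R_1=1)\ge1/2 .
\]
Let $s=4C_1/k$, and let $\mathcal E_s$ be the $s$-neighborhood of $\mathcal E$. Lemma~\ref{lem:equi}, applied to $\psi(y)=\max\{s-\operatorname{dist}(y,\mathcal E),0\}$, gives $\bar\psi\ge s/2-s/4$. Since $\psi\le s$ and $\psi$ vanishes outside $\mathcal E_s$, the set $\mathcal E_s$ has measure at least $1/4$.

Place an arc of radius $s+1/(2k)$ around $h(x)/\tau$ for each $x\in\mathcal K$. These arcs cover every point of $\mathcal E_s$ at least $d+1$ times. Hence
\[
|\mathcal K|\,\frac{8C_1+1}{k}\ge\frac{d+1}4,
\]
and \eqref{eq:d} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=k(\eps)$. For the upper bound, use QAT with parameters $(\eps/J,Jk)$. These satisfy
\[
\|Jk\tau\|\le J\eps k^2=(\eps/J)(Jk)^2 .
\]
By Lemma~\ref{lem:perf}, the policy is admissible and has $\EB\ge\tau-\eps$. Lemma~\ref{lem:size} bounds its number of states.

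For $\eps\le\tau/2$, the lower bound follows from Lemma~\ref{lem:count} and $|\mathcal K|\le2^NM$. For $\eps>\tau/2$, both $k$ and $1/(\eps k^2)$ are bounded by constants, and $M(\eps)\ge1$ suffices.
\end{proof}

\subsection{Policies with a Clock}

The factor $k(\eps)$ can be read as the size of a clock. Consider any finite irreducible chain whose transitions emit $R_t\in\{0,1\}$ at mean rate $\tau$, with $\lim_n\operatorname{Var}(S_n)/n\le\eps\le\tau/2$. A solution $h$ of the Poisson equation makes $\zeta_t$ in \eqref{eq:debt} a martingale difference with $\E\zeta_t^2\le\eps$, so \eqref{eq:small} holds. Neither Lemma~\ref{lem:equi} nor the covering argument of Lemma~\ref{lem:count} with $d=0$ uses \eqref{eq:fail}. The chain therefore has at least $c\,k(\eps)$ states.

Conversely, $k=k(\eps)$ states suffice for such a clock. Keep a number in $\{0,1/k,\ldots,1-1/k\}$. In each slot add $\tau$ and round without bias to a multiple of $1/k$. If the result is at least 1, emit a one and subtract 1. On any closed class the rate is $\tau$, and the variance per slot is at most $\|k\tau\|/k^2\le\eps$.

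When the slot index is supplied from outside, this factor disappears.

\begin{theorem}\label{thm:clock}
There are constants $c$ and $C$ such that, for all $\tau\in I$ and $0<\eps\le1/2$,
\[
c\log(1/\eps)\le M_{\rm clk}(\eps)\le C\log(1/\eps).
\]
\end{theorem}

\begin{proof}
For the upper bound, use QAT with parameters $(\eps/J,1)$, and replace $L\tau$ in step 2 by $\lfloor nL\tau\rfloor-\lfloor(n-1)L\tau\rfloor$. This is an integer between $0$ and $\min\{L,L\tau+1\}$. No rounding occurs, so the conclusion of Lemma~\ref{lem:round} holds without any condition on $\tau$. The proof of Lemma~\ref{lem:perf} then applies with $\lfloor nL\tau\rfloor$ in place of $nL\tau$. Lemma~\ref{lem:size} bounds the number of states.

For the lower bound we may assume that $\eps$ is below a small constant. Take an admissible clocked policy with $M$ states and $\EB\ge\tau-\eps$. Let $d=\lfloor\log(1/\eps)/(4\log(1/\rho))\rfloor$, and let $n$ be a large multiple of $d$. Using the transition kernels, define for every state $x$
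\[
h_t(x)=-\theta^{-1}\log\E[e^{-\theta(R_t+\cdots+R_n)}\mid X_t=x],
\]
with $h_{n+1}=0$. Put $\xi_t=R_t+h_{t+1}(X_{t+1})-h_t(X_t)$. Then $\E[e^{-\theta\xi_t}|X_t]=1$, so $\E\varphi(\xi_t)=\E\xi_t$. By Jensen's inequality and \eqref{eq:tau}, for large $n$,
\begin{align*}
\sum_{t=1}^n\E\varphi(\xi_t)&=\E S_n-\E h_1(X_1)\\
&\le\E S_n+\theta^{-1}\log\E e^{-\theta S_n}\le2\eps n .
\end{align*}
By $\varphi\ge c\,\omega$ and the Cauchy--Schwarz inequality, $\sum_t\E|\xi_t|\le C\sqrt\eps\,n$. Also $\E S_n\ge n\tau/2$ for large $n$.

Split the $n$ slots into windows of length $d$. For a slot $t$ in a window $w$, consider the paths of positive probability that start from $x$ in slot $t$ and have no success up to the end of $w$. Let $F_t(x)$ be the least value of $\sum_{s\in w,\,s\ge t}|\xi_s|$ over these paths. By \eqref{eq:fail} the paths have total probability at least $\rho^d$, so
\[
\E F_t(X_t)\le\rho^{-d}\,\E\sum_{s\in w}|\xi_s| .
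\]
Call $w$ \emph{good} if $\sum_{s\in w}|\xi_s|<1/4$ and $F_t(X_t)<1/4$ for all $t\in w$. By Markov's inequality, the expected number of other windows is at most $C(1+d\rho^{-d})\sqrt\eps\,n$.

Suppose a good window starts in slot $t_0$ and has successes in slots $t_1<\cdots<t_m$. For each $i$, follow the actual path up to $X_{t_i}$ and then the path that attains $F_{t_i}(X_{t_i})$. The combined path has $i-1$ successes in the window. It ends in a state $x_i$ with
\[
|h_{t_0+d}(x_i)-h_{t_0}(X_{t_0})+i-1|<1/2 .
\]
The states $x_i$ are therefore distinct, and $m\le2^NM$. Any other window has at most $d$ successes. Consequently
\[
\frac\tau2\le\frac{\E S_n}n\le\frac{2^NM}d+Cd(1+d\rho^{-d})\sqrt\eps .
\]
Since $\rho^{-d}\le\eps^{-1/4}$, the last term is at most $\tau/4$ for small $\eps$. Thus $M\ge2^{-N-2}\tau d$.
\end{proof}

\section{Dependence on the Collision Constraint}\label{sec:arith}

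Theorem~\ref{thm:main} reduces the memory cost to the arithmetic quantity $k(\eps)$. Recall that $\tau$ is \emph{badly approximable} if $\inf_{j\ge1}j\|j\tau\|>0$.

\begin{corollary}\label{cor:arith}
For $\tau\in I$, the following hold as $\eps\to0$. In the first two items the implied constants may depend on $\tau$.
\begin{enumerate}
\item If $\tau$ is rational, then $M(\eps)=\Theta(\log(1/\eps))$. If $\tau$ is irrational, then $M(\eps)/\log(1/\eps)\to\infty$.
\item If $\tau$ is badly approximable, then $M(\eps)=\Theta(\eps^{-1/3}\log(1/\eps))$. Equivalently, the supremum of $\EB$ over admissible autonomous policies with $M$ states is $\tau-\Theta((M^{-1}\log M)^3)$.
\item For almost every $\tau$, $M(\eps)=\eps^{-1/3+o(1)}$. For each $x\ge2$, the order in item 2 holds, with constants depending on $x$, outside an $\eps$-dependent set of $\tau$ of measure at most $6/x^3$.
\item $\sup_{\tau\in I}M(\eps)=\Theta(\eps^{-1/2})$.
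\end{enumerate}
\end{corollary}

\begin{proof}
Write $k=k(\eps)$, and apply Theorem~\ref{thm:main} in each case.

1) For rational $\tau$, $k$ is at most the denominator. For irrational $\tau$, $k\to\infty$. The expression in the theorem is at least $\frac k2\log(1/\eps)$ when $k\le\eps^{-1/4}$, and at least $\eps^{-1/4}$ otherwise.

2) Suppose $j\|j\tau\|\ge\kappa>0$ for all $j\ge1$. Then \eqref{eq:k} gives $k^3\ge\kappa/\eps$. The integer $j$ of Lemma~\ref{lem:dir} satisfies $\kappa k\le j<2/(\eps k^2)$, so $k^3<2/(\kappa\eps)$. Inverting the resulting bounds on $M(\eps)$ gives the second form.

3) The set of $\tau\in[0,1]$ with $\|l\tau\|\le u$ has measure at most $2u$. Hence $\{\tau:k\le K\}$ has measure at most $\sum_{l\le K}2\eps l^2\le2\eps K^3$. If $k\ge K\ge2$, Lemma~\ref{lem:dir} gives $j<2/(\eps K^2)$ with $\|j\tau\|\le1/K$. Hence $\{\tau:k\ge K\}$ has measure at most $4/(\eps K^3)$. It follows that
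\[
x^{-1}\eps^{-1/3}<k<x\eps^{-1/3}
\]
outside a set of measure at most $6/x^3$. For the almost everywhere statement, take $\eps=2^{-n}$ and $x=n$, and use the Borel--Cantelli lemma and the monotonicity of $k(\eps)$.

4) By Lemma~\ref{lem:dir}, $u=k\sqrt\eps$ is at most $\sqrt2$. The function $u\log(e+u^{-2})$ is bounded on $(0,\sqrt2]$, which gives the upper bound. For the lower bound, fix a fraction $m/q$ in the interior of $I$ and take $\tau=m/q+\sqrt\eps$. If $1\le l\le1/(2q\sqrt\eps)$, the distance from $l\tau$ to $q^{-1}\mathbb Z$ is $l\sqrt\eps$. So $\|l\tau\|\ge l\sqrt\eps>\eps l^2$, and $k>1/(2q\sqrt\eps)$.
\end{proof}

The effect on $k(\eps)$ is visible at moderate accuracy. For $\eps=10^{-6}$, definition \eqref{eq:k} gives $k=4$ at $\tau=0.25$ and $k=211$ at $\tau=0.251$. At the quadratic irrational $\tau=\sqrt5-2\approx0.236$ it gives $k=72$.

\section{Conclusions}

For identical Markov channels under tight collision constraints, we have determined up to a constant factor the number of states needed to come within $\eps$ of the optimal effective bandwidth. A policy that sees neither the queue nor the slot index must both count its debt and keep time. Counting costs a logarithmic factor. The cost of keeping time is set by the rational approximations of the permitted rate, and it is $\eps^{-1/3+o(1)}$ for almost every rate. Our constants depend on $N$ and are not controlled as $\tau$ approaches $0$ or $a_\infty$. Their sharp values, and the memory cost when $\tau\ge a_\infty$, are not determined here.

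\begin{thebibliography}{99}\small

\bibitem{LZGT} X. Li, Q. Zhao, X. Guan, and L. Tong, ``Optimal cognitive access of Markovian channels under tight collision constraints,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 29, 2011.

\bibitem{GW} P. W. Glynn and W. Whitt, ``Logarithmic asymptotics for steady-state tail probabilities in a single-server queue,'' \emph{J. Appl. Probab.}, vol. 31A, 1994.

\bibitem{WN} D. Wu and R. Negi, ``Effective capacity: a wireless link model for support of quality of service,'' \emph{IEEE Trans. Wireless Commun.}, vol. 2, 2003.

\bibitem{CTZ} S. Chen, L. Tong, and Q. Zhao, ``Delay optimal multichannel opportunistic access,'' arXiv:1108.0128, 2011.

\bibitem{HBK} I-H. Hou, V. Borkar, and P. R. Kumar, ``A theory of QoS for wireless,'' in \emph{Proc. IEEE INFOCOM}, 2009.

\bibitem{ZKL} Q. Zhao, B. Krishnamachari, and K. Liu, ``On myopic sensing for multi-channel opportunistic access: structure, optimality, and performance,'' \emph{IEEE Trans. Wireless Commun.}, vol. 7, 2008.

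\bibitem{ALJZK} S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, ``Optimality of myopic sensing in multichannel opportunistic access,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{LCT} A. Laourine, S. Chen, and L. Tong, ``Queuing analysis in multichannel cognitive spectrum access: a large deviation approach,'' in \emph{Proc. IEEE INFOCOM}, 2010.

\bibitem{HC} M. E. Hellman and T. M. Cover, ``Learning with finite memory,'' \emph{Ann. Math. Statist.}, vol. 41, 1970.

\bibitem{Cover} T. M. Cover, ``Hypothesis testing with finite statistics,'' \emph{Ann. Math. Statist.}, vol. 40, 1969.

\bibitem{XZ} K. Xu and Y. Zhong, ``Information and memory in dynamic resource allocation,'' arXiv:1904.08365, 2019.

\bibitem{KES} E. Kutay, A. Eryilmaz, and N. Shroff, ``Finite-memory control of POMDPs: fundamental limits and efficient design,'' arXiv:2611.03414, 2026.

\bibitem{BB} A. Biswas and V. S. Borkar, ``Ergodic risk-sensitive control---a survey,'' arXiv:2301.00224, 2023.

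\bibitem{AS} D. Aldous and L. Shepp, ``The least variable phase type distribution is Erlang,'' \emph{Stochastic Models}, vol. 3, 1987.

\bibitem{Telek} M. Telek, ``The minimal coefficient of variation of discrete phase type distributions,'' in \emph{Proc. 3rd Int. Conf. on Matrix-Analytic Methods in Stochastic Models}, 2000.

\bibitem{BVW} C. Budroni, G. Vitagliano, and M. P. Woods, ``Ticking-clock performance enhanced by nonclassical temporal correlations,'' arXiv:2005.04241, 2020.

\bibitem{OMBBV} B. Olamaei, F. Meier, C. Budroni, P. Bakhshinezhad, and G. Vitagliano, ``Least variable quantum counting processes,'' arXiv:2608.26240, 2026.

\bibitem{Morris} R. Morris, ``Counting large numbers of events in small registers,'' \emph{Commun. ACM}, vol. 21, 1978.

\bibitem{HM} R. A. Howard and J. E. Matheson, ``Risk-sensitive Markov decision processes,'' \emph{Management Sci.}, vol. 18, 1972.

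\bibitem{Herman} M. R. Herman, ``Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations,'' \emph{Publ. Math. IH\'ES}, vol. 49, 1979.

\bibitem{Schmidt} W. M. Schmidt, \emph{Diophantine Approximation}, Lecture Notes in Math., vol. 785. Springer, 1980.

\end{thebibliography}
\end{document}
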